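# Upper Bounding the Error of Sparse UCT with a Pathwise Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse UCT is a Monte-Carlo planner that samples at most $w$ outcomes of each action at each node of its search tree. Bjarnason, Fern, and Tadepalli (2009) stated that, in a finite horizon MDP with rewards in $[0,1]$ and a positive action gap, a width independent of the number of states keeps its error probability after $t$ rollouts below $\mathrm{poly}(1/t)+\delta$. Their proof sketch combines the analysis of sparse sampling with a convergence rate for UCT. We give a short, complete proof that uses neither result and needs only Hoeffding's inequality and one deterministic induction. With the same width, the error probability is at most $\delta$ once $t$ passes a threshold, which implies the stated bound with any exponent. The threshold is very large, but it depends only on the horizon, the number of actions, the width, the gap, and the exploration constant.

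## Introduction

UCT (Kocsis and Szepesvári 2006) is easy to implement and has proved hard to analyze. Each node of its tree runs a bandit algorithm whose payoffs are produced by other bandit algorithms that are still learning. The payoffs are therefore neither independent nor identically distributed.

In their study of Klondike Solitaire, Bjarnason, Fern, and Tadepalli (2009) introduced Sparse UCT and bounded the sampling width that it requires (their Theorem 1). Their argument has three stages. It adapts the analysis of Kearns, Mansour, and Ng (2002) to show that the expectimax values of a sampled tree are close to the true values. It then argues that the sampled tree retains an action gap. Finally, it applies the polynomial error rate of Kocsis and Szepesvári to that tree. Most of the difficulty lies in this last citation, which rests on concentration inequalities for non-stationary bandits.

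Shah, Xie, and Xu (2022) pointed out that the proof of the cited result is incomplete. They obtain convergence rates by replacing the logarithmic exploration bonus with a polynomial one, as do Auger, Couëtoux, and Teytaud (2013) and Kong and Indelman (2026). These results concern different algorithms. For the logarithmic bonus, Chang (2024) argues informally for convergence in the limit, and Zhang et al. (2026) and Li et al. (2026) bound the regret of UCT and its variants on a fixed finite tree. We know of no earlier complete proof of the Sparse UCT theorem.

Our proof makes two simplifications. First, it compares the statistics of the search directly with the true values of the MDP, so the expectimax values and gaps of the sampled tree never appear. Second, it applies probability only to independent samples that can be drawn before the search begins. Once those samples behave well, the search satisfies a deterministic error bound, and no concentration inequality for its adaptive payoffs is needed.

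The ingredients have precedents. Testing each set of sampled outcomes against the true values and taking a union bound is the idea of Kearns, Mansour, and Ng. Induction on subtree height appears in Kocsis and Szepesvári and in Coquelin and Munos (2007). Examining an action at its last selection is a standard bandit device, and bandit index rules have been studied along individual sample paths by Cowan and Katehakis (2015) and Fan and Glynn (2022). Closest to our induction are the gap-free argument of Kong and Indelman, in which a polynomial bonus dominates the estimation error, and the pathwise induction of Tran et al. (2026) for power-mean backups. Our contribution is a form of this reasoning that handles the logarithmic bonus on a sampled tree in a few lines, with constants that do not depend on the MDP.

We first describe the algorithm, then prove two lemmas and the theorem. We close with a small example, not needed for the proof, that shows what can be expected of the term in $t$.

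## Sparse UCT

Consider an MDP with horizon $D$, at most $k$ actions per state, and rewards in $[0,1]$. Given a state $s$ and an action $a$, a simulator returns an outcome $(r,s')$ consisting of a reward and a next state. We treat terminal states as absorbing with reward zero. The optimal values with $h$ stages to go are
$$V^*_0=0,\qquad Q^*_h(s,a)=\mathbb E\,[\,r+V^*_{h-1}(s')\,],\qquad V^*_h(s)=\max_a Q^*_h(s,a).$$

Sparse UCT grows a tree by rollouts of length $D$ from the current state. We call a node $x$ together with an action $a$ a *pair*. For a node or pair $u$, let $n(u)$ be the number of completed rollouts through $u$, and let $G(u)$ be the total reward that those rollouts collected from $u$ onward. Thus $n(x)=\sum_a n(x,a)$ and $G(x)=\sum_a G(x,a)$ at every internal node.

At a node $x$, a rollout selects an untried action uniformly at random if one exists. Otherwise it selects an action with the largest *score*
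$$\frac{G(x,a)}{n(x,a)}+c\sqrt{\frac{\log n(x)}{n(x,a)}},\tag{1}$$
where $c>0$ is any fixed exploration constant and ties are broken arbitrarily. Each of the first $w$ selections of a pair calls the simulator and stores the outcome as a new child. Each later selection reuses one of these $w$ outcomes, chosen uniformly at random. (Crediting a pair with the reward of the whole rollout would shift all scores at a node equally and change no decision.)

After $t$ rollouts, the algorithm returns a root action with the largest average $G(x,a)/n(x,a)$. We write $P_e(t,w)$ for the probability that this action is sub-optimal.

## Analysis of Sparse UCT

Fix $0<\delta<1$ and $0<\Delta\le D$, and assume the width condition of Bjarnason, Fern, and Tadepalli:
$$w\ \ge\ 32\frac{D^4}{\Delta^2}\left(D\log\frac{16kD^5}{\Delta^2}+\log\frac D\delta\right).\tag{2}$$
Set $\varepsilon=\Delta/(8D)$. A *constant* will mean a nonnegative number determined by $D,k,w,\Delta,c$ alone.

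Our only outside tool is the inequality of Hoeffding (1963). If $Z_1,\dots,Z_m$ are independent, have mean zero, and each lie in an interval of length $D$, then for $z>0$,
$$\Pr\Big(\Big|\sum_j Z_j\Big|>z\Big)\le 2\exp\Big(-\frac{2z^2}{mD^2}\Big).$$

We may draw all outcomes before the search starts without changing its distribution. The root has height $D$. Each pair $(x,a)$ at height $h\ge1$ receives $w$ independent outcomes, with rewards $r_1,\dots,r_w$ and children $x_1,\dots,x_w$ of height $h-1$. It also receives indices $I_1,I_2,\dots$, where $I_j=j$ for $j\le w$ and the later indices are uniform on $\{1,\dots,w\}$, independently of everything else. The $j$th rollout through the pair uses outcome $I_j$.

For a node $x$ with height $h$ and state $s$, denote the true values by $v(x)=V^*_h(s)$ and $v(x,a)=Q^*_h(s,a)$. For each pair, define
$$Y_i=r_i+v(x_i)\in[0,D],\qquad i=1,\dots,w.$$
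Given the state at $x$, the $Y_i$ are independent with mean $v(x,a)$. The first lemma concerns only these variables and does not involve action selection.

**Lemma 1.** *There is a constant $M$ such that, with probability at least $1-\delta$, every pair $(x,a)$ satisfies*
$$\Big|\sum_{j=1}^m Y_{I_j}-m\,v(x,a)\Big|\le 3\varepsilon m+MD\qquad\text{for all } m\ge0.\tag{3}$$

*Proof.* Put $A=16D^4/\Delta^2\ge16$ and $q=\exp(-8w\varepsilon^2/D^2)=e^{-2w/A}$. Choose $M>w$ so that $\sum_{m\ge M}\exp(-2m\varepsilon^2/D^2)\le q$.

Fix a pair and let $\bar Y$ be the average of its $Y_i$. By Hoeffding's inequality, $|\bar Y-v(x,a)|\le2\varepsilon$ except with probability $2q$.

Now condition on the tree. In the sum $\sum_{j\le m}(Y_{I_j}-\bar Y)$ with $m>w$, the first $w$ terms add to zero, and the others are independent with mean zero. The sum therefore exceeds $\varepsilon m$ in absolute value with probability at most $2\exp(-2m\varepsilon^2/D^2)$. Summing over $m\ge M$ gives at most $2q$. Hence (3) holds for all $m\ge M$ except with probability $4q$, and it is trivial for $m<M$.

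There are at most $D(kw)^D$ pairs. The inequality $z\le e^z$ at $z=w/(AD)$ gives $(kw)^D\le(AkD)^De^{w/A}$, while (2) says that $e^{-w/A}\le(AkD)^{-2D}(\delta/D)^2$. The total failure probability is thus at most
$$4D(kw)^Dq\ \le\ 4D(AkD)^De^{-w/A}\ \le\ \frac{4\delta^2}{D(AkD)^D}\ \le\ \delta.\qquad\square$$

The rest of the analysis is deterministic. We carry an error bound of the form "small multiple of the count, plus a constant" up the tree. The key point is that the exploration bonus eventually outgrows any constant, after which an optimal action always has a high score.

**Lemma 2.** *There are constants $B_h$ and $B'_h$ with the following property. If (3) holds at every pair, then after any number of rollouts, all nodes and pairs at height $h$ satisfy*
$$|G(x)-n(x)\,v(x)|\le 4h\varepsilon\, n(x)+B_h,\tag{4}$$
$$|G(x,a)-n(x,a)\,v(x,a)|\le (4h-1)\varepsilon\, n(x,a)+B'_h.\tag{5}$$

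*Proof.* At height $0$ there are no pairs, and (4) holds with $B_0=0$. Let $h\ge1$ and assume (4) at height $h-1$.

*Pairs.* Let $m=n(x,a)=\sum_i n(x_i)$. Separating the immediate rewards from the later ones gives
$$G(x,a)-m\,v(x,a)=\Big(\sum_{j=1}^mY_{I_j}-m\,v(x,a)\Big)+\sum_{i=1}^w\big(G(x_i)-n(x_i)\,v(x_i)\big).$$
By (3) and the induction hypothesis, (5) holds with $B'_h=MD+wB_{h-1}$.

*Nodes.* Write $\eta=(4h-1)\varepsilon$, $B=B'_h$, $v=v(x)$, and $n=n(x)$. We may assume $n\ge1$. Summing (5) over the actions and using $v(x,a)\le v$ gives the upper bound
$$G(x)\le n(v+\eta)+kB.$$

For the lower bound, put $N=\lceil\exp(B^2/c^2)\rceil$. We claim that every action satisfies
$$G(x,a)\ \ge\ n(x,a)(v-\eta)-ND-c\sqrt{n\log n}.\tag{6}$$
If $n(x,a)\le N$, the right side is nonpositive and the claim holds. Otherwise, consider the moment just before the most recent selection of $a$. Its count was then $m=n(x,a)-1\ge N$, and the count of $x$ was between $N$ and $n$. Since $a$ was being repeated, every action had been tried and $a$ had the largest score.

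Take an action whose true value is $v$, and let $m^*\ge1$ be its count at that moment. By (5), its score was at least
$$v-\eta-\frac{B}{m^*}+c\sqrt{\frac{\log N}{m^*}}\ \ge\ v-\eta,$$
because $c\sqrt{\log N}\ge B$. The score of $a$ was therefore also at least $v-\eta$. Multiplying this inequality by $m$, and noting that $G(x,a)$ has not decreased since, we obtain
$$G(x,a)\ge m(v-\eta)-c\sqrt{m\log n}.$$
This implies (6), since $v-\eta\le D$ and $m\le n$.

Choose a constant $K$ with $kc\sqrt{n\log n}\le\varepsilon n+K$ for all $n\ge1$. Summing (6) over the actions gives
$$G(x)\ge n(v-\eta-\varepsilon)-kND-K.$$
Since $\eta+\varepsilon=4h\varepsilon$, (4) holds with $B_h=kB+kND+K$. $\square$

Neither lemma assumes an action gap, so the theorem needs one only at the root. In particular, $\Delta$ may be the minimum Q-advantage of the MDP, as in the original statement.

**Theorem 1.** *Let $w$ satisfy (2) and let $c>0$. There is a number $t_0$, depending only on $D,k,w,\Delta,c$, with the following property. For any MDP with horizon $D$, at most $k$ actions per state, and rewards in $[0,1]$, and any root state $s$ at which every sub-optimal action has $Q^*_D(s,a)\le V^*_D(s)-\Delta$,*
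$$P_e(t,w)\le\delta\qquad\text{for all }t\ge t_0.$$
*Consequently, for every exponent $p>0$ and all $t\ge1$,*
$$P_e(t,w)\le (t_0/t)^p+\delta.$$

*Proof.* Let $x$ be the root and let $t\ge3k$. We first show that every root action is tried often. Let $b$ be a most frequently selected root action, and put $m=n(x,b)-1\ge t/k-1\ge2$. Just before the last selection of $b$, the root had some count $n'\ge m$ and $b$ had the largest score. Averages lie in $[0,D]$ and counts only grow, so every action $a$ satisfies
$$c\sqrt{\frac{\log n'}{n(x,a)}}\le D+c\sqrt{\frac{\log n'}{m}},\qquad\text{and hence}\qquad \frac1{\sqrt{n(x,a)}}\le\frac{D}{c\sqrt{\log m}}+\frac1{\sqrt m}.\tag{7}$$
The last bound tends to zero as $t$ grows. There is thus a constant $t_0\ge3k$ such that, in every run with $t\ge t_0$, all root actions have $n(x,a)>B'_D/\varepsilon$.

On the event of Lemma 1, inequality (5) now gives
$$\left|\frac{G(x,a)}{n(x,a)}-Q^*_D(s,a)\right|<4D\varepsilon=\frac\Delta2$$
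for every root action. Each optimal action then has a strictly larger average than each sub-optimal one, so $P_e(t,w)\le\delta$. The second bound follows because $(t_0/t)^p\ge1$ when $t<t_0$. $\square$

This is the bound $P_e(t,w)\le\mathrm{poly}(1/t)+\delta$ under the original condition on $w$. For a given width, the polynomial depends neither on $\delta$ nor on the states, rewards, or transition probabilities of the MDP.

## The Dependence on the Number of Rollouts

Our polynomial term comes from a threshold that depends on $w$, and we do not claim that $P_e(t,w)$ approaches a limit at a polynomial rate. A horizon-two MDP explains both points. At the root, action *stop* pays $1/2$ and ends the episode, while *go* pays $0$ and leads to a state $y$. At $y$, action *safe* pays $1/4$, while *risky* pays $1$ with probability $2/3$ and $0$ otherwise. The optimal root action is *go*, with value $2/3$.

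**The term in $t$ must depend on the width.** Run Sparse UCT with $t=w$. Every selection of *go* creates a new node, at which a uniformly random action is taken. The returns of *go* are thus independent with mean $11/24<1/2$. By (7), their number tends to infinity with $t$, so the strong law of large numbers gives $P_e(w,w)\to1$. For $\delta<1$, no function of $t$ that tends to zero and is independent of $w$ can therefore serve as the first term of the bound.

**Ordinary UCT has no polynomial error rate.** Now run ordinary UCT, with a single node for $y$ and a fresh reward at every selection of *risky*. Let $f(z)=1+16c^2\log z$. By (1), if an action is selected at a node of count $n$ while its average trails the other action's by at least $1/4$, its new count is at most $f(n)$.

Put $L=\lfloor f(f(t))\rfloor$ and suppose that the first $L$ rewards of *risky* are zero. As long as only these zeros have been seen, *go* trails *stop* and *risky* trails *safe*, each by at least $1/4$. Induction on the first $t$ rollouts shows that $y$ is visited at most $f(t)$ times and *risky* is selected at most $L$ times, so no other reward of *risky* is seen. For $t\ge2$, UCT then returns *stop*. Its error probability is therefore at least
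$$3^{-L}\ \ge\ \tfrac13\,(1+16c^2\log t)^{-16c^2\log3},$$
which decays more slowly than any power of $1/t$, for every $c>0$. The general rate cited in the original sketch thus fails for UCT with the score (1). Theorem 1 does not need that rate, because its term $\delta$ also covers unlucky draws made during the search.

## Conclusion and Discussion

The width bound for Sparse UCT follows from two facts. With high probability, the outcomes drawn at each pair have nearly the right running average. On every such run, the selection rule passes that accuracy up the tree, losing $4\varepsilon$ per level. The argument works for every positive exploration constant and allows several optimal actions.

The threshold $t_0$ is not a practical budget. The choice of $N$ in Lemma 2 exponentiates the constant at each level, so our $t_0$ is a tower of exponentials whose height grows linearly with $D$. The original theorem leaves its constants unspecified, although its authors note an exponential dependence on the horizon. For ordinary UCT, towers of linear height are known to be necessary even on deterministic trees (Coquelin and Munos 2007; Orseau and Munos 2024). We have not determined the best threshold for Sparse UCT.
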